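# Tight Gap-Free Bounds on Dense Belief Sets for D2D Relays with Lazy or Reversible Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Point-based selection of mobile Device-to-Device (D2D) relays works on a finite set of beliefs, and its error analysis asks this set to be $\epsilon$-dense among the reachable beliefs. The existing construction grows without bound as the spectral gap of the mobility closes. We determine how far it can be improved. For $K$ independent relays on $n$ regions, $(Cn^2\sqrt K/\epsilon)^K$ points suffice when the mobility is reversible, or lazy with holding probabilities above a fixed constant. This bound involves neither the gap, the stationary distribution nor the horizon. For $n\ge5$, $\epsilon\le1/10$ and an unrestricted horizon, a lazy reversible walk on a tree shows that only the constant $C$ can be improved. The main step is a property of Markov chains: the law of a chain on $n$ states with holding probabilities at least $\alpha$ travels a total distance $O(n/\alpha)$, and this order is attained. For arbitrary mobility, with $K$ and $\epsilon<1$ fixed, the worst-case number of points per relay lies between $e^{(1-\epsilon-o(1))\sqrt{n\ln n}}$ and $e^{(1+o(1))\sqrt{n\ln n}}$.

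## I. Introduction

A user who sends traffic through mobile relays learns the location of a relay only by selecting it. Ibrahim, Assaad and Sayrac [1] model this situation as a constrained Partially Observable Markov Decision Process (POMDP) and apply point-based value iteration. Their belief set keeps every observation age up to a threshold given by the mixing rate of the relays, so slow mobility makes it arbitrarily large. In this paper, we show that this dependence can be removed. We bound the total distance that the belief about an unobserved relay can travel, and we place belief points at equal distances along its path. For lazy or reversible mobility, the number of points per relay is then quadratic in the number of regions. A matching example shows that, over unrestricted horizons, no construction does better in the worst case by more than a constant factor per relay. Finally, we treat arbitrary mobility, where nearly periodic motion makes the number of points per relay superpolynomial.

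## II. Concept and related work

Point-based value iteration updates the value function on a finite set of beliefs. For a discounted unconstrained POMDP, its error is at most proportional to the density of this set, that is, the largest $\ell_1$ distance from a reachable belief to the set [2]. The smallest size of a set with a given density is a covering number, which was proposed in [3] as a measure of the difficulty of a POMDP.

In relay selection, the belief about one relay is a row of a power of its transition matrix. The covering problem therefore asks how many appreciably different laws a Markov chain on $n$ states can pass through.

### A. Related Work

Theorems V.4 and V.5 of [1] truncate the ages at a value $h$ and bound the density by $2K\lambda^h/\pi_{\min}$. Here $\lambda$ is the largest nontrivial eigenvalue modulus and $\pi_{\min}$ is the smallest stationary probability. The underlying mixing estimate is the one for reversible chains [4]. The resulting set has up to $(nh)^K$ points, with

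$$h\approx \frac{\ln\left(2K/(\epsilon\pi_{\min})\right)}{\ln(1/\lambda)}. \tag{1}$$

Ages are also merged beyond a mixing time in [5]. The estimates of [6], [7] extend spectral truncation to nonreversible chains. All these bounds diverge as the gap closes, even for fixed $n$. A grid on the simplex of each relay avoids the gap, but its size is exponential in $n$.

Entropy-based estimates for reversible chains appear in [8], and the statistical length of a relaxation path is studied in [9]. For a reversible chain and one initial state, counting sign changes of exponential sums bounds the $\ell_1$ length along even times by $O(n^2)$. We are not aware of an earlier linear bound, with or without reversibility. The idea that a chain with few states is an imprecise clock goes back at least to Aldous and Shepp [10]. Landau's function and cycles of prime lengths are familiar from unary probabilistic automata [11], and our example in Section VI adapts that construction.

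### B. Contribution and Organization

The contributions are the following:

- A bound, linear in $n$, on the length of the trajectory of a lazy chain, and of a reversible chain along even times. It holds in both the $\ell_1$ and the Hellinger distance.
- An $\epsilon$-dense belief set for these two classes whose size does not depend on the gap or the horizon.
- A lower bound that matches this size in $n$, $K$ and $\epsilon$ simultaneously, up to a constant factor per relay, for reversible mobility and for each fixed level of laziness.
- Bounds for arbitrary mobility whose leading exponents in $n$ differ by the factor $1-\epsilon$.

Section III gives the model and Section IV states the problem. Section V treats lazy and reversible mobility, and Section VI treats arbitrary mobility. Section VII concludes. The longer proofs are in the appendices.

## III. System Model

### A. Mobility Model

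There are $K$ relays and a set $\mathcal S$ of $n\ge3$ regions. Relay $i$ moves according to a stochastic matrix $P_i$, independently of the other relays and of the selections.

A matrix $P$ is *$\alpha$-lazy*, for $0<\alpha<1$, if $P(x,x)\ge\alpha$ for all $x$. It is *reversible* if $\pi(x)P(x,y)=\pi(y)P(y,x)$ for some strictly positive $\pi$. The numerical model of [1] is $0.7$-lazy.

### B. Belief Model

If relay $i$ was last seen in region $x_i$, $t_i$ epochs ago, its location has law $P_i^{t_i}(x_i,\cdot)$. We call $t_i$ its age. Taking the reachable sets of [1] over all horizons gives

$$\mathcal R=\Big\{\bigotimes_{i=1}^K P_i^{t_i}(x_i,\cdot):\ x_i\in\mathcal S,\ t_i\ge1\Big\}.$$

## IV. Problem formulation

**Definition IV.1.** A set $\mathcal B$ of distributions on $\mathcal S^K$ is *$\epsilon$-dense* if every element of $\mathcal R$ is within $\ell_1$ distance $\epsilon$ of some element of $\mathcal B$. The smallest size of such a set is $\mathcal N_\epsilon$.

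Density is measured on reachable beliefs, as in the proof of Theorem V.4 of [1]. Our goal is the worst case of $\mathcal N_\epsilon$ over the mobility matrices.

For a matrix $A$, let $\|A\|=\max_x\sum_y|A(x,y)|$. For a stochastic matrix $P$, put

$$\Delta=P-I,\qquad a(t)=\|P^t\Delta\|,\qquad M(t)=t\,a(t).$$

The *speed* $a(t)$ is nonincreasing and at most $2$. By submultiplicativity,

$$\|P^t\Delta^k\|\le a(u)^k\qquad\text{whenever }t\ge ku. \tag{2}$$

We also use the Hellinger distance $H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$. It does not increase under a stochastic matrix, and it satisfies

$$\Big\|\bigotimes_i\mu_i-\bigotimes_i\nu_i\Big\|_1\le2\Big(\sum_iH(\mu_i,\nu_i)^2\Big)^{1/2}. \tag{3}$$

**Definition IV.2.** The *length* and the *Hellinger length* of $P$ are

$$\Lambda(P)=\sum_{t\ge0}a(t),\qquad \Lambda_H(P)=\sum_{t\ge0}\max_xH\big(P^t(x,\cdot),P^{t+1}(x,\cdot)\big).$$

Throughout, $C$ is an absolute constant that may change between occurrences. Our values of $C$ are large and have not been optimized.

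## V. Belief Set Selection

### A. Length of the belief trajectory

The first result reduces the whole length to the part travelled at speed of order $1/n$ or more.

**Theorem V.1.** *Let $\theta=2^{-17}$. Every stochastic matrix $P$ on $n$ states satisfies*

$$\Lambda(P)\le C\Big(n+\sum_{t:\ a(t)\ge\theta/n}a(t)\Big), \tag{4}$$

$$\Lambda_H(P)\le C\big(1+\Lambda(P)\big). \tag{5}$$

*Proof.* See Appendix A. ∎

The idea behind (4) is that a return to an earlier region erases information about the elapsed time. If the law still moves quickly at a late time, the chain must often occupy regions to which it does not soon return. This forces a drop in the averaged trace $\tau^{-1}\sum_{\ell<\tau}\operatorname{tr}P^\ell$ at a suitable scale $\tau$. Along powers of $4$, that quantity starts at $n$, never increases and stays nonnegative. Hence all time scales share one budget of size $n$.

**Theorem V.2.** *Let $P$ be a stochastic matrix on $n$ states.*

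1. *If $P$ is $\alpha$-lazy, then $\Lambda(P)\le Cn/\alpha$. For every $n$ and $\alpha$, some $\alpha$-lazy matrix has $\Lambda(P)\ge n/(2\pi\alpha)$.*
2. *If $P$ is reversible, then $\Lambda(P^2)\le Cn$.*

*Proof.* See Appendix B. ∎

Part 1 also covers continuous time. For a Markov generator $Q$ on $n$ states, $e^{\delta Q}$ is $\frac12$-lazy for small $\delta$. Letting $\delta\to0$ and using Fatou's lemma gives $\int_0^\infty\|Qe^{tQ}\|\,dt\le Cn$.

### B. Construction of the belief set

Let $\delta=\epsilon/(2\sqrt K)$. For a relay with matrix $P$, choose an integer $m\ge1$ with $\Lambda(P^m)<\infty$, put $R=P^m$, and proceed as follows.

1. For $j\ge0$, let $\sigma_j=\sum_{u<j}\max_xH\big(R^u(x,\cdot),R^{u+1}(x,\cdot)\big)$.
2. For each value taken by $\lfloor\sigma_j/\delta\rfloor$, keep the first index $j$ that gives it.
3. Keep the beliefs $P^{mj+r}(x,\cdot)$ for all kept $j$, all $1\le r\le m$ and all $x\in\mathcal S$.

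The set $\mathcal B$ consists of all products of kept beliefs, one for each relay.

**Theorem V.3.** *Let $0<\epsilon\le1$. If all $P_i$ are reversible, then*

$$\mathcal N_\epsilon\le\Big(\frac{Cn^2\sqrt K}{\epsilon}\Big)^K.$$

*If all $P_i$ are $\alpha$-lazy, reversible or not, the same bound holds with $C/\alpha$ in place of $C$.*

*Proof.* Write an age as $mj+r$ with $1\le r\le m$. Let $j'$ be the kept index with $\lfloor\sigma_{j'}/\delta\rfloor=\lfloor\sigma_j/\delta\rfloor$. The triangle inequality gives $H(R^j(x,\cdot),R^{j'}(x,\cdot))\le\delta$, and multiplying by $P^r$ preserves this bound. By (3), $\mathcal B$ is $\epsilon$-dense.

By (5), the number of beliefs kept for one relay is at most

$$nm\Big(1+\frac{\Lambda_H(P^m)}{\delta}\Big)\le Cnm\big(1+\Lambda(P^m)\big)\frac{\sqrt K}{\epsilon}. \tag{6}$$

Apply Theorem V.2, with $m=2$ for reversible matrices and $m=1$ for lazy ones. ∎

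### C. Lower bound

**Theorem V.4.** *Let $n\ge5$, $K\ge1$, $0<\epsilon\le1/10$ and $0<\alpha<1$. There is an irreducible, reversible, $\alpha$-lazy matrix $P$, whose moves follow a tree of maximum degree three, such that for $P_1=\dots=P_K=P$,*

$$\mathcal N_\epsilon\ge\Big(\frac{n^2\sqrt K}{6400\,\epsilon}\Big)^K.$$

*Proof.* See Appendix C. ∎

In this range, the worst case of $\mathcal N_\epsilon^{1/K}$ is therefore $\Theta(n^2\sqrt K/\epsilon)$, both for reversible mobility and for $\alpha$-lazy mobility with $\alpha$ fixed. The lower bound holds even if $\mathcal B$ may contain beliefs that are unreachable or are not products.

The example uses very slow transitions and very large ages. This is unavoidable: for a fixed ergodic reversible chain and $\epsilon\to0$, the count given by (1) is smaller than ours. Note also that the theorem limits analyses based on density. It is not a lower bound on the running time of every planner.

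## VI. Extension to arbitrary mobility

Let $g(n)$ be Landau's function, the largest least common multiple of the parts of a partition of $n$. It satisfies $\ln g(n)\sim\sqrt{n\ln n}$ [12].

**Theorem VI.1.** *Let $0<\epsilon<1$.*

1. *Every stochastic matrix $P$ on $n$ states has a power $m\le g(n)$ with $\Lambda(P^m)\le e^{C\sqrt n}$. Consequently, for arbitrary $P_1,\dots,P_K$,*
$$\mathcal N_\epsilon\le\Big(\frac{g(n)\,e^{C\sqrt n}\sqrt K}{\epsilon}\Big)^K.$$
2. *There is a stochastic matrix $P$ with positive entries such that for $P_1=\dots=P_K=P$,*
$$\mathcal N_\epsilon\ge\exp\Big((1-\epsilon-o(1))\,K\sqrt{n\ln n}\Big).$$
*The term $o(1)$ tends to zero as $n\to\infty$, uniformly in $K$ and $\epsilon$.*

*Proof.* See Appendix D. ∎

A gap-free bound thus exists for every mobility model. However, irreducibility and aperiodicity alone do not give polynomially many points per relay.

## VII. Conclusion

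The spectral gap can be removed from the size of dense belief sets for mobile relay selection. Under reversible mobility, or a fixed level of laziness, the worst-case number of points per relay over unrestricted horizons has order $n^2\sqrt K/\epsilon$. Under arbitrary mobility it is governed by Landau's function. The best constant in the linear length bound remains open.

## Appendix A. Proof of Theorem V.1

### 1) Two martingales

Fix $t\ge1$. Choose $x_0$ and $f:\mathcal S\to[-1,1]$ with $(P^t\Delta f)(x_0)=a(t)$. Let $(X_k)$ be the chain started at $x_0$, with natural filtration $(\mathcal F_k)$. For $0\le k\le t$, define

$$V_k=(P^{t-k}f)(X_k),\qquad D_k=(P^{t-k}\Delta f)(X_k).$$

Both are martingales, with $|V_k|\le1$, $|D_k|\le a(t-k)$ and $\mathbb ED_k=a(t)$.

For a given $k$, write $d_i=(P^{t-k-i}\Delta f)(X_k)$ for $0\le i\le t-k$. These numbers are $\mathcal F_k$-measurable and $d_0=D_k$. Telescoping shows that

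$$X_{k+\ell}=X_k\quad\Longrightarrow\quad V_k-V_{k+\ell}=\sum_{i=1}^\ell d_i\ \text{ and }\ D_{k+\ell}=d_\ell. \tag{7}$$

The next lemma is a form of the Hájek–Rényi inequality.

**Lemma A.1.** *For an integer $\tau\ge1$, let*

$$Y_k=\max_{1\le\ell\le t-k}\frac{|V_{k+\ell}-V_k|}{\max(\ell,\tau)}.$$

*Then $\sum_{k<t}\mathbb EY_k^2\le32/\tau$.*

*Proof.* Put $\xi_i=V_i-V_{i-1}$, $b_i=\max(i,\tau)$ and $U_\ell=\sum_{i=1}^\ell\xi_{k+i}/b_i$. Summation by parts gives

$$V_{k+\ell}-V_k=b_\ell U_\ell-\sum_{i=1}^{\ell-1}(b_{i+1}-b_i)U_i,$$

so $Y_k\le2\max_\ell|U_\ell|$. By Doob's inequality, $\mathbb EY_k^2\le16\sum_i\mathbb E\xi_{k+i}^2/b_i^2$. Sum over $k$, using $\sum_i\mathbb E\xi_i^2\le1$ and $\sum_ib_i^{-2}\le2/\tau$. ∎

### 2) The averaged trace

Define

$$L_y(r)=\sum_{\ell=0}^{r-1}P^\ell(y,y),\qquad \Phi(r)=\frac1r\sum_yL_y(r).$$

By the strong Markov property, the expected number of visits to $y$ in any $r$ consecutive epochs is at most $L_y(r)$, whatever the initial law. In particular $L_y(4r)\le4L_y(r)$, and so

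$$n=\Phi(1)\ge\Phi(4)\ge\Phi(16)\ge\dots\ge0.$$

### 3) Reduction to regular times

Call $t\in\{4,16,64,\dots\}$ *regular* if $a(t/4)\le8a(t)$. If such a $t$ is not regular, then $M(t)<M(t/4)/2$. Applying this to partial sums, and using $M(1)\le2$, gives

$$\sum_{j\ge0}M(4^j)\le4+2\sum_{t\text{ regular}}M(t).$$

Since $a$ is nonincreasing, $\Lambda(P)\le2+3\sum_{j\ge0}M(4^j)$. It is therefore enough to sum $M(t)$ over regular $t$.

We always have $M(t)\le\frac43\sum_{t/4<u\le t}a(u)$. Hence the regular times with $a(t)\ge\theta/n$ contribute at most $4/3$ times the sum in (4). Steps 4 and 5 show that the other regular times contribute at most $Cn$.

### 4) Regular times with $a(t)<\theta/n$ and $M(t)>2^{31}$

Write $a=a(t)$ and $M=M(t)$. Choose two numbers in $\{1,4,16,\dots\}$:

- $W$ is the largest one with $W\le1/(256a)$. Thus $W>2^{-10}/a>2^7$.
- $\tau$ is the smallest one with $\tau\ge2^{17}/(ta^2)$.

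We have $W\le t/(256M)$, so $W$ divides $t/4$. Also $4\tau\le W$. This is clear if $\tau=1$, and otherwise $4\tau<2^{21}/(aM)<2^{-10}/a$.

Let $A$ be the set of states $y$ for which

$$\Pr{}_y(X_\ell=y\text{ for some }\tau\le\ell<W)<\tfrac12.$$

*The chain often occupies $A$.* Let $0\le k<t/4$. Since $\mathbb ED_k=a$ and $D_k\le8a$, we have $\Pr(D_k\ge a/2)\ge1/16$.

For $1\le i\le W$ we have $t-k-i\ge t/2$, so (2) gives

$$|d_i-d_{i-1}|\le a(t/4)^2\le64a^2.$$

Therefore $D_k\ge a/2$ implies $d_i\ge a/2-64a^2W\ge a/4$ for all $i\le W$.

Let $E_k=\{D_k\ge a/2,\ X_k\notin A\}$. On $E_k$, with conditional probability at least $1/2$, the chain returns to $X_k$ after some $\ell\in[\tau,W)$ steps. By (7), such a return gives $Y_k\ge a/4$. Hence $\mathbb EY_k^2\ge a^2\Pr(E_k)/32$, and Lemma A.1 yields

$$\sum_{k<t/4}\Pr(E_k)\le\frac{2^{10}}{a^2\tau}\le\frac t{128}.$$

It follows that $\sum_{k<t/4}\Pr(X_k\in A)\ge t/64-t/128=t/128$. Splitting these epochs into $t/(4W)$ blocks of length $W$, we obtain

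$$\sum_{y\in A}L_y(W)\ge\frac W{32}. \tag{8}$$

*The averaged trace drops.* For $y\in A$, stopping at the first visit to $y$ in $[\tau,W)$ gives $L_y(W)\le L_y(\tau)+\frac12L_y(W)$. Also $L_y(4\tau)\le L_y(W)$. Thus

$$\frac{L_y(\tau)}\tau-\frac{L_y(4\tau)}{4\tau}\ge\frac{L_y(W)}{4\tau}\qquad(y\in A).$$

For $y\notin A$ the left side is nonnegative. By (8),

$$\Phi(\tau)-\Phi(4\tau)\ge\frac W{128\tau}\ge\frac{\theta}{a\tau}. \tag{9}$$

If $\tau=1$, the right side exceeds $n$, which is impossible. So $\tau>1$. The choice of $\tau$ and (9) now give

$$2^{17}\le\frac{\tau M^2}{t}<2^{19},\qquad M\le2^{36}\big(\Phi(\tau)-\Phi(4\tau)\big). \tag{10}$$

*Summation.* Consider all times $t$ of this step that lead to the same $\tau$. By (10), $c_\tau\sqrt t\le M(t)<2c_\tau\sqrt t$, where $c_\tau=(2^{17}/\tau)^{1/2}$. Also by (10), $M(t)$ is bounded, so there is a largest such time $t^*$. As the times are powers of $4$,

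$$\sum M(t)\le4M(t^*)\le2^{38}\big(\Phi(\tau)-\Phi(4\tau)\big).$$

The sum over $\tau$ telescopes to at most $2^{38}n$.

### 5) Regular times with $M(t)\le2^{31}$

The matrix-forest theorem [13] states that every entry of the adjugate of $sI-\Delta$ is a polynomial $\sum_{k=0}^{n-1}c_k(x,y)s^k$ with nonnegative coefficients. For $s>0$ the matrix $G_s=s(sI-\Delta)^{-1}$ is stochastic. Hence $c_k=\sum_yc_k(x,y)$ does not depend on $x$, and

$$G_s(x,y)=\frac{\sum_kc_k(x,y)s^k}{\sum_kc_ks^k}.$$

Let $\kappa,\kappa'$ be independent, each equal to $k$ with probability proportional to $c_ks^k$. (Then $\kappa+1$ is distributed as the number of roots of the random forest studied in [14].) The mean $\bar\kappa(s)$ lies in $[0,n-1]$ and satisfies $s\,\partial_s\bar\kappa=\operatorname{Var}\kappa\ge0$. Differentiating the last display, and using that $\kappa$ is an integer, gives

$$\|s\,\partial_sG_s\|\le\mathbb E|\kappa-\bar\kappa|\le\mathbb E|\kappa-\kappa'|\le\mathbb E(\kappa-\kappa')^2=2s\,\partial_s\bar\kappa.$$

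Since $s\,\partial_sG_s=-\Delta G_s^2/s$, we get $\|\Delta G_s^2\|\le2s^2\partial_s\bar\kappa$.

Now write

$$P^t\Delta=\Delta G_s^2\,\big(P^{t/2}(I-\Delta/s)\big)^2.$$

For $s\in[1/t,4/t]$, regularity gives $\|P^{t/2}(I-\Delta/s)\|\le1+t\,a(t/2)\le1+8M(t)\le C$. Therefore $M(t)\le Cs\,\partial_s\bar\kappa$ on this interval. Integrating against $ds/s$ gives

$$M(t)\le C\big(\bar\kappa(4/t)-\bar\kappa(1/t)\big).$$

These differences sum to at most $n-1$. This proves (4).

### 6) The Hellinger length

Assume $\Lambda(P)<\infty$. We use a discrete form of Glaeser's inequality for nonnegative functions. Let $T\in\{1,2,4,\dots\}$, $a=a(T)$ and $4T\le t<8T$. If $a=0$, these times contribute nothing. Otherwise put $W=\min(T,\lceil1/a\rceil)$.

Fix $x,y$ and write $p_u=P^u(x,y)$. Let

$$d=|p_{t+1}-p_t|,\qquad B_y=\max_{|u-t|\le W}|p_{u+2}-2p_{u+1}+p_u|.$$

Start at the larger of $p_t,p_{t+1}$ and take $i\le W$ steps in the direction of the smaller. The value reached is nonnegative, so

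$$\max(p_t,p_{t+1})\ge id-\tfrac12i(i-1)B_y.$$

If $d>0$, choose $i=\min(W,\lceil d/B_y\rceil)$, with $i=W$ when $B_y=0$. The right side is then at least $id/2$, and

$$(\sqrt{p_{t+1}}-\sqrt{p_t})^2\le\frac{d^2}{\max(p_t,p_{t+1})}\le\frac{2d}W+2B_y.$$

The resulting bound also holds when $d=0$. Next,

$$B_y\le|(P^{t-W}\Delta^2)(x,y)|+\sum_{u=t-W}^{t+W-1}|(P^u\Delta^3)(x,y)|.$$

Since $t-W\ge3T$ and $Wa\le3$, (2) gives $\sum_yB_y\le a^2+2Wa^3\le7a^2$. Using $1/W\le a+1/T$, we conclude that

$$H\big(P^t(x,\cdot),P^{t+1}(x,\cdot)\big)^2\le16a^2+2a/T.$$

Write $M_j=M(2^j)$. Summing over $t$ gives

$$\Lambda_H(P)\le4\sqrt2+\sum_{j\ge0}\big(16M_j+6\sqrt{M_j}\big).$$

Monotonicity of the speed gives $\sum_jM_j\le2\Lambda(P)$. To handle the square roots, note that (2) implies $a(T)\le a(2T)+T\,a(T/2)^2$ for $T\ge2$. Thus

$$\sqrt{M_j}\le\sqrt{M_{j+1}/2}+2M_{j-1}\qquad(j\ge1).$$

Sum over $1\le j\le J$ and let $J\to\infty$. As $M_J\to0$, we obtain $\sum_{j\ge1}\sqrt{M_j}\le7\sum_{j\ge0}M_j$. Together with $M_0\le2$, this proves (5). ∎

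## Appendix B. Proof of Theorem V.2

### 1) Lazy mobility

Write $P=\alpha I+(1-\alpha)P'$ with $P'$ stochastic. Then $P^t=\sum_kw_t(k)P'^k$, where $w_t(k)=\binom tk(1-\alpha)^k\alpha^{t-k}$. For $0\le k\le t+1$,

$$\frac{w_t(k)}{w_{t+1}(k)}=\frac{t+1-k}{\alpha(t+1)}.$$

If $J$ is binomial with parameters $t+1$ and $\alpha$, it follows that

$$a(t)\le\mathbb E\Big|\frac J{\alpha(t+1)}-1\Big|\le\frac1{\sqrt{\alpha(t+1)}}.$$

So $a(t)\ge\theta/n$ forces $t+1\le n^2/(\alpha\theta^2)$, and the sum in (4) is at most $2n/(\alpha\theta)$. This gives the upper bound.

For the lower bound, let $P'$ be the shift on $\mathbb Z/n\mathbb Z$. Then $\lambda=\alpha+(1-\alpha)e^{2\pi\mathrm i/n}$ is an eigenvalue of $P$, so $a(t)\ge|\lambda|^t|1-\lambda|$. Hence

$$\Lambda(P)\ge\frac{|1-\lambda|}{1-|\lambda|^2}=\frac{2(1-\alpha)\sin(\pi/n)}{4\alpha(1-\alpha)\sin^2(\pi/n)}\ge\frac n{2\pi\alpha}.$$

### 2) Reversible mobility

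In this part, the speed and all the notation of Appendix A refer to $R=P^2$.

*Return times.* Fix a state $y$, and let $\varphi_\ell$ be the probability that the chain started at $y$ first returns there at time $\ell$. We claim that $\varphi_\ell$ is nonincreasing.

The matrix $R$ is diagonally similar to a symmetric matrix with spectrum in $[0,1]$. Let $B$ be the submatrix of the latter without row and column $y$, and let $w$ be its column $y$ without the diagonal entry. Then $B$ has spectrum in $[0,1]$, and $\varphi_\ell=w^{\mathsf T}B^{\ell-2}w$ for $\ell\ge2$. Finally, $\varphi_2\le R^2(y,y)\le R(y,y)=\varphi_1$. This proves the claim.

Nonincreasing nonnegative weights on $\{1,\dots,W\}$ are nonnegative combinations of indicators of initial intervals. Hardy's inequality therefore gives, for any real numbers $e_i$,

$$\sum_{\ell=1}^W\varphi_\ell\Big(\frac1\ell\sum_{i=1}^\ell e_i\Big)^2\le4\sum_{\ell=1}^W\varphi_\ell e_\ell^2. \tag{11}$$

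*A recursion for the speed.* Let $W$ be the power of two in $[64n,128n)$, and let $t\ge4W$ be a power of two. Fix $0\le k<t/4$ and take $y=X_k$. For each $\ell\le W$,

$$d_0=\frac1\ell\sum_{i=1}^\ell d_i-\frac1\ell\sum_{i=1}^\ell(d_i-d_0).$$

Squaring, weighting by $\varphi_\ell$ and using (11), we get

$$
\begin{aligned}
D_k^2\sum_{\ell=1}^W\varphi_\ell
&\le2\sum_{\ell=1}^W\varphi_\ell\Big(\frac1\ell\sum_{i=1}^\ell d_i\Big)^2+8\sum_{\ell=1}^W\varphi_\ell(d_\ell-d_0)^2\\
&\le2\,\mathbb E[Y_k^2\mid\mathcal F_k]+8\,\mathbb E[(D_{k+W}-D_k)^2\mid\mathcal F_k].
\end{aligned}\tag{12}
$$

Here $Y_k$ is defined with $\tau=1$. The second line uses (7) and optional stopping at the first return, capped at $W$ steps.

Put $b=a(t/2)$, so that $|D_k|\le b$ for $k\le t/2$. Orthogonality of martingale increments gives

$$\sum_{k<t/4}\mathbb E(D_{k+W}-D_k)^2\le Wb^2.$$

A state $y$ with $\sum_{\ell\le W}\varphi_\ell<1/2$ has $L_y(W)\le2$. Such states therefore receive at most $2n\cdot t/(4W)$ visits in expectation before time $t/4$. At these states we use $D_k^2\le b^2$. At all other states we use (12) and Lemma A.1. This gives

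$$\frac t4a(t)^2\le\sum_{k<t/4}\mathbb ED_k^2\le128+16Wb^2+\frac{nt}{2W}b^2.$$

With $\beta(t)=t\,a(t)^2$, the inequality reads

$$\beta(t)\le512+\Big(\frac{128W}t+\frac{4n}W\Big)\beta(t/2).$$

Let $t_0=2^{10}W$. For $t\ge2t_0$ the coefficient of $\beta(t/2)$ is at most $1/8$. Since $\beta(t_0)\le4t_0$, induction gives $\beta(2^it_0)\le600+4t_08^{-i}$. As the speed is nonincreasing and at most $2$, it follows that

$$a(t)\le C\big(t^{-1/2}+n^2t^{-2}\big)\qquad(t\ge1).$$

Thus $a(t)\ge\theta/n$ forces $t\le Cn^2$, and the sum in (4) is at most

$$2(n+1)+C\sum_{n<t\le Cn^2}\big(t^{-1/2}+n^2t^{-2}\big)\le Cn.$$

Theorem V.1 completes the proof. ∎

## Appendix C. Proof of Theorem V.4

*The chain.* Let $m=\lfloor(n-1)/4\rfloor\ge n/8$ and $r=n-2m\ge2m+1$. The regions are $u_i,w_i$ for $1\le i\le m$, and $v_1,\dots,v_r$. For small $q>0$, set

$$P_q(u_i,w_i)=P_q(u_i,v_i)=q,\qquad P_q(v_j,v_{j+1})=q^{j+1}\quad(j<r).$$

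All other off-diagonal entries are zero, and the diagonal completes each row.

Fix $i\le m<j\le2m$ and $z\in[1/4,3/4]$. Start at $u_i$ and consider the age $t=\lceil q^{-(j+1)}\ln(1/z)\rceil$ as $q\to0$.

The chain reaches either $w_i$ or $v_j$, each with probability $1/2$, in expected time $O(q^{-j})=o(t)$. In the second case, it is still at $v_j$ at time $t$ with probability tending to $z$. It has passed $v_{j+1}$ by time $t$ with probability at most $tq^{j+2}\to0$. Therefore $P_q^t(u_i,\cdot)$ tends to

$$\nu(i,j,z)=\tfrac12\delta_{w_i}+\tfrac z2\delta_{v_j}+\tfrac{1-z}2\delta_{v_{j+1}}.$$

Two such laws with different pairs $(i,j)$ are at $\ell_1$ distance at least $1/4>2\epsilon$.

*The packing.* Let $Z$ be a maximal subset of $[1/4,3/4]^K$ whose points are at Euclidean distance at least $12\epsilon$ from each other. The balls of radius $12\epsilon$ around $Z$ cover the cube. The unit ball has volume at most $(2\pi e/K)^{K/2}$, so

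$$|Z|\ge\Big(\frac{\sqrt K}{100\,\epsilon}\Big)^K.$$

Consider the $m^{2K}|Z|$ products $\bigotimes_{k=1}^K\nu(i_k,j_k,z_k)$, with $i_k\le m<j_k\le2m$ and $z\in Z$. If two of them differ in some pair $(i_k,j_k)$, their $k$-th marginals already show that they are more than $2\epsilon$ apart.

For the remaining pairs we use Theorem 1 of Kontorovich [15]. It states that, with $\mathrm{TV}=\frac12\|\cdot\|_1$,

$$\mathrm{TV}\Big(\bigotimes_k\mu_k,\bigotimes_k\mu_k'\Big)\ge0.1798\,\min\Big\{1,\Big(\sum_k\mathrm{TV}(\mu_k,\mu'_k)^2\Big)^{1/2}\Big\}.$$

Here the marginal total variation distances are $|z_k-z_k'|/2$. The $\ell_1$ distance is thus at least $2\cdot0.1798\cdot6\epsilon>2\epsilon$.

*Perturbation.* The family is finite and the inequalities are strict. We can therefore fix $q$ so small that the corresponding reachable beliefs of $P_q$ are pairwise more than $2\epsilon$ apart and all diagonal entries exceed $\alpha$. This also fixes the ages.

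Now give each reverse move a positive probability, taken from the diagonal, small enough to preserve these inequalities. The resulting chain is irreducible on a tree of maximum degree three, and hence reversible.

No point is within $\epsilon$ of two of the beliefs. So $\mathcal N_\epsilon\ge m^{2K}|Z|$, which is at least the stated bound. ∎

## Appendix D. Proof of Theorem VI.1

### 1) Choice of the power

Draw a random map $\sigma:\mathcal S\to\mathcal S$ by sampling each $\sigma(x)$ independently from $P(x,\cdot)$. Its cycle lengths sum to at most $n$. After padding them with ones, their least common multiple is that of a partition of $n$. There are at most $e^{3\sqrt n}$ partitions of $n$. Hence some value $m\le g(n)$ of this least common multiple occurs with probability at least $p=e^{-3\sqrt n}$.

Up to its first repetition, the orbit of any state under $\sigma$ has the law of the chain. This repetition closes a cycle of $\sigma$. Thus, from every initial state,

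$$\Pr\big(X_k=X_{k+\ell}\text{ for some }0\le k<k+\ell\le n\text{ with }\ell\mid m\big)\ge p. \tag{13}$$

### 2) The eigenvalues of $P^m$

**Lemma D.1.** *Every eigenvalue $\mu$ of $P^m$ satisfies $|\mu|\le1-p/(4n^4)$ or $|1-\mu|\le(n+1)\ln(1/|\mu|)$.*

*Proof.* Write $\mu=\lambda^m$, where $\lambda=\rho e^{\mathrm i\omega}$ is an eigenvalue of $P$. We may assume $1-\rho\le p/(4n^4)$. Normalize an eigenvector $u$ so that $u(x_0)=\|u\|_\infty=1$, and start the chain at $x_0$.

The variables $Z_k=e^{-\mathrm i\omega k}u(X_k)$ satisfy $|Z_k|\le1$ and $\mathbb EZ_k=\rho^k$. Hence

$$\sum_{k=0}^n\mathbb E|Z_k-1|^2\le2\sum_{k=0}^n(1-\rho^k)\le2n^2(1-\rho).$$

If $X_k=X_{k+\ell}$, then $Z_k=e^{\mathrm i\omega\ell}Z_{k+\ell}$, and so

$$|e^{\mathrm i\omega\ell}-1|^2\le2|Z_k-1|^2+2|Z_{k+\ell}-1|^2.$$

By (13), some divisor $\ell$ of $m$ has $|e^{\mathrm i\omega\ell}-1|^2\le4n^2(1-\rho)/p\le n^{-2}$. We can thus write $\lambda^\ell=\rho^\ell e^{\mathrm i\psi}$ with $|\psi|\le\pi/(2n)$.

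The theorem of Dmitriev and Dynkin [16] states that every eigenvalue $\zeta$ of a stochastic matrix on $n\ge3$ states satisfies $\operatorname{Re}\zeta+|\operatorname{Im}\zeta|\tan(\pi/n)\le1$. Applied to $P^\ell$, it gives $\rho^\ell\cos(\pi/n-|\psi|)\le\cos(\pi/n)$. Taking logarithms,

$$\ell\ln(1/\rho)\ge\int_{\pi/n-|\psi|}^{\pi/n}\tan s\,ds\ge\frac{|\psi|}n.$$

Finally, $|1-\mu|\le(1-|\mu|)+|\psi|m/\ell\le(n+1)\ln(1/|\mu|)$. ∎

### 3) From eigenvalues to speed

The next lemma uses the interpolation method of Nikolski [17], which was applied to Markov chains in [7].

**Lemma D.2.** *Let $R$ be stochastic on $n$ states, let $0<\delta\le1/n$, and let $j\ge1$ be an integer. Suppose that every eigenvalue $\mu$ of $R$ satisfies $|1-\mu|\le\delta$ or $|\mu|^j\le\delta$. Then $\|R^{jn}(R-I)\|\le6\pi n\sqrt{n\delta}$.*

*Proof.* Let $F(z)=(z-1)z^{jn}$ and $1-\delta<r<1$. Let $B$ be the Blaschke product whose zeros are the $n$ eigenvalues of $rR$, with multiplicity. Let $T$ be the compression of the shift to the model space $H^2\ominus BH^2$. It is a contraction on a Hilbert space of dimension $n$ and has the same eigenvalues. We write $\|\cdot\|_2$ for the operator norm on this space.

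By Sarason's theorem [18], there is a Blaschke product $b$ of degree less than $n$ such that $F-\|F(T)\|_2\,b$ vanishes at the zeros of $B$, with multiplicity. Hence $F(rR)=\|F(T)\|_2\,b(rR)$. Hardy's coefficient inequality bounds the Taylor coefficients $b_k$ of $b$ by

$$\sum_k|b_k|\le1+\pi\|b'\|_{H^1}=1+\pi\deg b\le\pi n.$$

Since $\|rR\|\le1$, we obtain

$$\|F(rR)\|\le\pi n\,\|F(T)\|_2. \tag{14}$$

Put $T$ in upper triangular form in an orthonormal basis, listing first the eigenvalues within $2\delta$ of $1$. Let $T_1,T_2$ be the two diagonal blocks, and let $\Pi$ be the orthogonal projection onto the first. An empty block contributes nothing below.

Since $T_1$ is a contraction, the Frobenius norm gives

$$\|T_1-I\|_2^2\le\|T_1-I\|_{\mathrm F}^2\le2\operatorname{Re}\operatorname{tr}(I-T_1)\le4n\delta.$$

The contraction $T_2^j$ has all its eigenvalues of modulus at most $\delta$. By the Cayley–Hamilton theorem,

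$$\|T_2^{jn}\|_2\le(1+\delta)^n-1\le2n\delta.$$

Now $F(T)=(T-I)\Pi T^{jn}+(T-I)(I-\Pi)T^{jn}$. Therefore

$$\|F(T)\|_2\le\|T_1-I\|_2+2\|T_2^{jn}\|_2\le2\sqrt{n\delta}+4n\delta\le6\sqrt{n\delta}.$$

Insert this in (14) and let $r\to1$. ∎

### 4) Upper bound

Take

$$\delta=\frac{\theta^2}{400n^5},\qquad j=\Big\lceil\ln(1/\delta)\,\max\Big(\frac{4n^4}p,\frac{n+1}\delta\Big)\Big\rceil\le e^{C\sqrt n}.$$

By Lemma D.1, the matrix $R=P^m$ satisfies the hypothesis of Lemma D.2. Its speed at time $jn$ is then at most $6\pi\theta/(20n)<\theta/n$. By (4),

$$\Lambda(R)\le C(n+2jn)\le e^{C\sqrt n}.$$

The bound on $\mathcal N_\epsilon$ follows from the construction of Section V-B and (6).

### 5) Lower bound

Let $p_1<\dots<p_k$ be the first $k$ primes, with $k$ maximal subject to $\sum_ip_i\le n-1$. Let $m=\prod_ip_i$. The prime number theorem gives

$$k\sim2\sqrt{n/\ln n},\qquad \ln m\sim k\ln p_k\sim\sqrt{n\ln n}.$$

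Form disjoint deterministic cycles of lengths $p_1,\dots,p_k$. From one further state $x_0$, the chain moves to a marked state of a uniformly chosen cycle. Any remaining states are absorbing. For ages $t,t'\in\{1,\dots,m\}$,

$$\|P^t(x_0,\cdot)-P^{t'}(x_0,\cdot)\|_1=\frac2k\,\#\{i:\ t\not\equiv t'\pmod{p_i}\}.$$

By the Chinese remainder theorem, for each $t$ this distance is at most $2\epsilon$ for at most $2^kp_k^{\epsilon k}$ values of $t'$. A greedy choice therefore finds at least

$$\frac m{2^kp_k^{\epsilon k}}\ge\exp\Big((1-\epsilon-o(1))\sqrt{n\ln n}\Big)$$

beliefs that are pairwise more than $2\epsilon$ apart.

Mixing $P$ with the uniform stochastic matrix, with a sufficiently small weight, makes all entries positive and preserves these finitely many strict inequalities. Distinct $K$-fold products of the chosen beliefs differ in some marginal, so they too are more than $2\epsilon$ apart. This proves part 2. ∎
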